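# A Short Correctness Proof for Extendable Structure Learning of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned Bayesian network can be updated, rather than relearned, when one more variable is observed. Kalantari, Greiner and Ramazi (2025) give two constraint-based algorithms for this update, and their main theorem states that both return a perfect map (P-map). We give a short proof that replaces their case analyses by following one active trail for at most three edges. The printed pseudocode needs three one-line repairs, and counterexamples show that the theorem fails if any one is omitted. With these repairs, we prove the full statement for both algorithms under the original assumptions. In particular, the distribution of the old variables need not have a P-map.

## 1 Introduction

A Bayesian network encodes the conditional independencies of a distribution in a directed acyclic graph (DAG). Constraint-based learners such as PC (Spirtes et al., 2000) recover the graph by deleting an edge whenever a conditional independence (CI) test separates its endpoints. When variables arrive one at a time (Yu et al., 2012), one would like to reuse this work. Kalantari et al. (2025) do so by learning the neighbors of the new variable $Y$ and then retesting only the old edges near $Y$. Their Theorem 1 asserts that the resulting procedures, their Algorithms 1 and 4, output a P-map.

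The difficulty is to show that the retesting reaches every false edge that arose while $Y$ was hidden. The original argument, the only one we know of, sorts these edges into five configurations (their Lemma 3). Further case analysis then follows the colliders of the old graph into the new one (their Lemmas 4 and 5).

We use one observation instead. Condition on those old neighbors of a node $X$ that are also its ancestors. An active trail from $X$ to another ancestor can then pass through an old neighbor of $X$ only at a collider, and this forces the trail to end within three edges. The argument uses only tests that PC actually performs, whereas the original assumes that no set of old variables separates the endpoints of an old edge. Colliders need no tracking, because the separating sets determine them.

Read literally, the printed algorithms do not satisfy the theorem. Section 3.1 lists the three repairs, and Section 4 shows that each is needed.

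The ideas behind the trail argument have precedents. Its last step is the shortest case of the inducing-path argument of Verma & Pearl (1990). Conditioning on adjacent ancestors appears in Claassen et al. (2013), who show that if PC misses a separable pair, then neither member is an ancestor of the other. Our Lemma 2 could also be deduced from those results, but we prove it directly. Similar local configurations occur in the characterization of removable variables by Mokhtarian et al. (2020). Our first repair freezes an adjacency set, a device familiar from PC-stable (Colombo & Maathuis, 2014).

## 2 Background

Fix a DAG $\mathcal D$. Write $\mathrm{Pa}_X$ and $\mathrm{An}_X$ for the parents and ancestors of $X$ in $\mathcal D$, where every node is its own ancestor and descendant. For any graph $\mathcal H$, write $\mathrm{Adj}(\mathcal H,X)$ for the neighbors of $X$. A *trail* is a sequence of distinct nodes in which consecutive nodes are adjacent in $\mathcal D$. An interior node of a trail is a *collider* if both of its edges on the trail point into it. An *immorality* is a triple $A\to C\leftarrow B$ with $A,B$ non-adjacent.

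**Definition 1 (d-separation)** *Let $X,Z\notin\mathcal U$. A trail from $X$ to $Z$ is* active *given $\mathcal U$ if each collider on it has a descendant in $\mathcal U$ and no other node on it lies in $\mathcal U$. If there is no such trail, $\mathcal U$* separates *$X$ and $Z$.*

The DAG $\mathcal D$ is a *P-map* for a distribution $P$ if its separations are exactly the conditional independencies of $P$. A partially directed graph is called a P-map if its *consistent extensions* are exactly the P-maps of $P$. These extensions are the DAGs obtained by directing its undirected edges without creating a new immorality.

The only outside result used in the proof is that DAGs have the same separations if and only if they have the same skeleton and immoralities (Verma & Pearl, 1990). We also need a textbook fact, whose proof we include.

**Lemma 1** *If $X$ and $Z$ are non-adjacent in $\mathcal D$ and $Z$ is not a descendant of $X$, then $\mathrm{Pa}_X$ separates them.*

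*Proof.* A trail that leaves $X$ through a parent is blocked at that parent. A trail that leaves through a child cannot follow arrows all the way to $Z$, so it has a first collider. This collider descends from $X$, so by acyclicity it has no descendant in $\mathrm{Pa}_X$. $\square$

## 3 Extendable Learning

As in Kalantari et al. (2025), the distribution $P$ of $\mathcal X\cup\{Y\}$ has a P-map $\mathcal D$, and CI tests are answered correctly. Arrows, trails and ancestry refer to $\mathcal D$ unless stated otherwise. An edge is *false* if its endpoints are non-adjacent in $\mathcal D$.

**Problem 1** *Given a graph $\mathcal G$ learned on $\mathcal X$ while $Y$ was hidden, compute a P-map for $P$.*

We use two properties of $\mathcal G$.

- **(A1)** Each pair that is non-adjacent in $\mathcal G$ is separated by a subset of $\mathcal X$. In particular, $\mathcal G$ has every adjacency of $\mathcal D$ within $\mathcal X$.
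- **(A2)** If $Z\in\mathrm{Adj}(\mathcal G,X)$, then no subset of $\mathrm{Adj}(\mathcal G,X)\setminus\{Z\}$ separates $X$ and $Z$.

The output of PC has both. PC deletes an edge only after separating its endpoints, and it keeps an edge only after trying all the subsets in (A2). For a general learner, the original proofs take two nodes to be adjacent exactly when no subset of $\mathcal X$ separates them (their Proposition 1 and equation (1)). This also implies both properties.

The next lemma locates the false edges.

**Lemma 2** *The endpoints of any false edge of $\mathcal G$ can be named $X$ and $Z$ so that $\mathrm{Pa}_X$ separates them, $Y\in\mathrm{Pa}_X$, and either*

1. *$Z$ is adjacent to $Y$ in $\mathcal D$; or*
2. *$Y\to W\leftarrow Z$ for some $W\in\mathrm{Adj}(\mathcal G,X)$.*

*Proof.* Name the endpoints so that $Z$ is not a descendant of $X$. By Lemma 1, $\mathrm{Pa}_X$ separates them. All parents of $X$ other than $Y$ lie in $\mathrm{Adj}(\mathcal G,X)$, so (A2) forces $Y\in\mathrm{Pa}_X$. If $X$ is not a descendant of $Z$ either, the same reasoning gives $Y\in\mathrm{Pa}_Z$, and 1 holds.

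So let $Z\in\mathrm{An}_X$. By (A2), some trail $\mathcal T$ from $X$ to $Z$ is active given

$$\mathcal S=\big(\mathrm{An}_X\cap\mathrm{Adj}(\mathcal G,X)\big)\setminus\{Z\}.$$

From any node of $\mathcal T$, following arrows along $\mathcal T$ leads to an endpoint or to a collider, and each collider has a descendant in $\mathcal S$. Hence $\mathcal T$ lies in $\mathrm{An}_X$. An interior node in $\mathrm{Adj}(\mathcal G,X)$ therefore belongs to $\mathcal S$, and so

$$\text{every interior node of }\mathcal T\text{ in }\mathrm{Adj}(\mathcal G,X)\text{ is a collider.}\tag{1}$$

Now follow $\mathcal T$ from $X$.

*First edge.* The next node is an ancestor of $X$, hence a parent. It is thus neither $Z$ nor a collider. By (1) it lies outside $\mathrm{Adj}(\mathcal G,X)$, so it is $Y$.

*Second edge.* Let $W$ come next. If $W=Z$, then 1 holds. Otherwise, no subset of $\mathcal X$ blocks the trail $X\leftarrow Y-W$, so $W\in\mathrm{Adj}(\mathcal G,X)$ by (A1). By (1), $\mathcal T$ begins $X\leftarrow Y\to W\leftarrow V$.

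*Third edge.* Fix a directed path from $W$ to $X$, and let $\mathcal U\subseteq\mathcal X\setminus\{X,V\}$. If $\mathcal U$ meets this path, then $X\leftarrow Y\to W\leftarrow V$ is active given $\mathcal U$. If it does not, then $V\to W\to\cdots\to X$ is active. So $V\in\mathrm{Adj}(\mathcal G,X)$ by (A1). Since $V$ is not a collider on $\mathcal T$, (1) shows that it is not interior. Thus $V=Z$, and 2 holds. $\square$

### 3.1 Constraint-Based Approach

We restate Algorithm 1 of Kalantari et al. (2025) with three repairs.

- **(R1)** In the screening condition (2), the neighbors of $X$ are read from the old graph $\mathcal G$. Their line 24 reads them from the shrinking graph $\bar{\mathcal G}$.
- **(R2)** The recorded separating set is the set that was tested. Their line 28 omits $Y$ from it.
- **(R3)** Orientation starts from the undirected skeleton. Their pseudocode never erases the old arrows, and their Algorithm 4 orients only new edges.

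The operation $\mathrm{Test}(A,B,\mathcal U)$ asks whether $A\perp B\mid\mathcal U$. If so, it deletes $A-B$ from $\bar{\mathcal G}$ and records $\mathrm{Sepset}(A,B)=\mathcal U$. The old separating sets are carried over, as in their Algorithm 5. If they were not stored, Lemma 1 allows them to be found among the neighborhoods of the final skeleton.

---

**Algorithm 1:** Extendable PC, repaired

1. Form $\bar{\mathcal G}$ from the skeleton of $\mathcal G$ by joining $Y$ to every node.
2. For $m=0,1,\dots$, while some node of $\mathcal X$ has degree greater than $m$ in $\bar{\mathcal G}$: run $\mathrm{Test}(X,Y,\mathcal U)$ for each $X\in\mathcal X$ and each $\mathcal U\subseteq\mathrm{Adj}(\mathcal G,X)$ of size $m$.
3. For $m=0,1,\dots$, while $Y$ has degree greater than $m$ in $\bar{\mathcal G}$: run $\mathrm{Test}(X,Y,\mathcal U)$ for each $X\in\mathrm{Adj}(\bar{\mathcal G},Y)$ and each $\mathcal U\subseteq\mathrm{Adj}(\bar{\mathcal G},Y)\setminus\{X\}$ of size $m$.
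4. For $m=0,1,\dots$, while some node has degree greater than $m$ in $\bar{\mathcal G}$: take each $X\in\mathrm{Adj}(\bar{\mathcal G},Y)$ and $Z\in\mathrm{Adj}(\bar{\mathcal G},X)\setminus\{Y\}$ with
$$Z\in\mathrm{Adj}(\bar{\mathcal G},Y)\quad\text{or}\quad\mathrm{Adj}(\mathcal G,X)\cap\mathrm{Adj}(\bar{\mathcal G},Z)\cap\mathrm{Adj}(\bar{\mathcal G},Y)\ne\emptyset,\tag{2}$$
and run $\mathrm{Test}(X,Z,\mathcal U\cup\{Y\})$ for each $\mathcal U\subseteq\mathrm{Adj}(\bar{\mathcal G},X)\setminus\{Z\}$ of size $m$.
5. For each triple $A-C-B$ in the skeleton with $A,B$ non-adjacent and $C\notin\mathrm{Sepset}(A,B)$, orient $A\to C\leftarrow B$.
6. Apply the propagation rules of PC.

---

Steps 5 and 6 are the usual orientation phase of PC. The propagation rules direct an edge only when the opposite direction would force a directed cycle or a new immorality (Spirtes et al., 2000). The original treats $C=Y$ separately and there also requires $A\not\perp B\mid Y$. This holds at every immorality $A\to Y\leftarrow B$, so it changes nothing.

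Their Algorithm 4 is the generic version of this procedure. It appears, repaired, as Algorithm 2 in the Appendix.

**Theorem 1** *Algorithms 1 and 2 output a P-map for $P$, whatever the order in which nodes and sets are visited.*

*Proof.* Adjacent nodes of $\mathcal D$ cannot be separated. Together with (A1), this shows that $\bar{\mathcal G}$ contains the skeleton of $\mathcal D$ at all times.

Suppose a false edge survives Algorithm 1. Each endpoint then always has more neighbors in $\bar{\mathcal G}$ than it has parents, so the counter $m$ reaches the size needed in each case below.

- *The edge is $X-Y$.* By Lemma 1 and acyclicity, $\mathrm{Pa}_X$ or $\mathrm{Pa}_Y$ separates its endpoints. Step 2 tests the first set, which avoids $Y$ and so lies in $\mathrm{Adj}(\mathcal G,X)$. Step 3 tests the second.
- *The edge lies within $\mathcal X$.* Name its endpoints as in Lemma 2. Since $\mathcal G$ is fixed and no edge of $\mathcal D$ is deleted, $X\in\mathrm{Adj}(\bar{\mathcal G},Y)$ and (2) hold throughout. Step 4 therefore tests the separating set $\mathrm{Pa}_X$, by taking $\mathcal U=\mathrm{Pa}_X\setminus\{Y\}$.

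In both cases the edge is deleted, a contradiction. Algorithm 2 checks the same edges, and the same parent sets make its checks succeed. So both algorithms obtain the skeleton of $\mathcal D$.

For a triple $A-C-B$ with $A,B$ non-adjacent, $\mathrm{Sepset}(A,B)$ blocks this trail. It therefore contains $C$ if $C$ is not a collider, and omits $C$ if it is. Hence Step 5 marks exactly the immoralities of $\mathcal D$. Since $\mathcal D$ is acyclic and has no other immoralities, each arrow added in Step 6 agrees with $\mathcal D$, by induction.

Thus $\mathcal D$, which was an arbitrary P-map, is a consistent extension of the output. Conversely, every consistent extension has the skeleton and immoralities of $\mathcal D$, and so is a P-map. $\square$

Repair (R1) is used only to keep the node $W$ of Lemma 2 visible in (2). When $W$ is adjacent to $X$ in $\mathcal D$, which is the configuration considered in the original Lemma 3, the same proof applies to the printed screening condition.

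## 4 Counterexamples

This section is not used in the proof. It shows that none of the repairs can be dropped. In each example, $P$ is any distribution with P-map $\mathcal D$, such as a generic linear Gaussian model (Spirtes et al., 2000), and $\mathcal G$ is the output of PC on $\mathcal X$.

**Without (R1).** Let $\mathcal D$ consist of

$$W\leftarrow Y\to X,\qquad Z\to W\to V\to X,\qquad Z\to A\to X,\qquad Z\to B\to X.$$

The trails in the last two steps of the proof of Lemma 2 show that $\mathcal G$ contains the false edges $W-X$ and $Z-X$. After Step 3, the neighbors of $Y$ are $W$ and $X$. The set $\{Y,V,Z\}$ separates $W$ and $X$, so Step 4 deletes $W-X$ at some $m\le2$.

Separating $Z$ from $X$ requires blocking three internally disjoint directed paths that avoid $Y$, so it needs $m\ge3$. By then $X$ and $Y$ have no common neighbor in $\bar{\mathcal G}$, and $Z$ is not adjacent to $Y$. The printed screening condition fails, and $Z-X$ survives in every visiting order. The printed generic algorithm fails here too if it visits $W$ before $X$.

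**Without (R2).** Let $\mathcal D$ consist of $X\leftarrow Y\to Z$ and $X\to V\to Z$. Step 4 deletes $X-Z$ using $\{V,Y\}$ but records $\{V\}$. As $X\not\perp Z\mid Y$, the algorithm then creates the false immorality $X\to Y\leftarrow Z$.

**Without (R3).** Let $Y$ be a parent of $A$, $B$ and $C$, and add $E\to C\to A$ and $F\to B$. The edges of $\mathcal G$ are $AB$, $AC$, $BC$, $EA$, $EC$ and $FB$, and all recorded separating sets are empty. PC finds the conflicting patterns

$$F\to B\leftarrow C,\qquad E\to A\leftarrow B,\qquad E\to C\leftarrow B,\qquad F\to B\leftarrow A.$$

An implementation that applies them in this order, overwriting earlier arrows, obtains $A\to B\to C$. It then propagates $A\to C$. This arrow cannot be kept, because every P-map contains $E\to C\leftarrow Y$ and hence $C\to A$.

## 5 Conclusion

The correctness of extendable constraint-based learning rests on one fact: hiding $Y$ leaves false edges only between a child of $Y$ and a neighbor or co-parent of $Y$. Three steps along an active trail establish this, and the usual argument for PC does the rest. With three one-line repairs to the pseudocode, the main theorem of Kalantari et al. (2025) holds under its original assumptions. Their bounds on the number of tests and their score-based and iterative methods are separate claims, which we have not examined.

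## References

T. Claassen, J. M. Mooij, and T. Heskes. Learning sparse causal models is not NP-hard. In *Uncertainty in Artificial Intelligence*, 2013. arXiv:1309.6824.

D. Colombo and M. H. Maathuis. Order-independent constraint-based causal structure learning. *Journal of Machine Learning Research*, 15, 2014.

H. Kalantari, R. Greiner, and P. Ramazi. Extendable and iterative structure learning strategy for Bayesian networks. In *International Conference on Learning Representations*, 2025.

E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992, 2020.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2nd edition, 2000.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Uncertainty in Artificial Intelligence*, 1990.

K. Yu, X. Wu, W. Ding, and H. Wang. Exploring causal relationships with streaming features. *The Computer Journal*, 2012. doi:10.1093/comjnl/bxs032.

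## A Appendix

Algorithm 4 of Kalantari et al. (2025) leaves the method of checking an edge to the underlying learner. We allow any method with two properties:

- It deletes an edge only after finding a separating set, which it records.
- It deletes the edge whenever some set of current neighbors of one endpoint separates the two endpoints.

Both the neighborhood search of PC and exhaustive search qualify.

---

**Algorithm 2:** Generic extendable constraint-based learning, repaired

1. Form $\bar{\mathcal G}$ as in Step 1 of Algorithm 1.
2. Check $X-Y$ for each $X\in\mathcal X$.
3. Check $X-Z$ for each $X\in\mathrm{Adj}(\bar{\mathcal G},Y)$ and each $Z\in\mathrm{Adj}(\bar{\mathcal G},X)$ satisfying (2).
4. Orient as in Steps 5 and 6 of Algorithm 1.

---
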